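# Perfect Fit, Cyclic Causes: Self-Compatibility beyond Goodness of Fit in Linear Non-Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal discovery algorithm can be falsified by showing that its outputs on different subsets of variables are incompatible. We ask whether this test can still refute a causal order when a linear non-Gaussian acyclic model (LiNGAM) fits every subset exactly. It can. For every non-singular covariance matrix and every orientation of the correlated pairs, we construct a joint distribution in which each pair is an exact, unconfounded LiNGAM with the prescribed direction. Directed cycles require light tails, however: they force stretched-exponential decay. For a triangle with small coefficient $a$, the critical tail exponent is exactly $\log\varphi/\log(1/a)$, where $\varphi$ is the golden ratio. Under comparable power-law tails, exact fit of all pairs implies graphical compatibility. We also characterize the families of subsets on which exact fit always yields a common causal order.

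## 1 INTRODUCTION

Without ground truth, there are two natural ways to scrutinize a causal discovery algorithm. One can test whether its model fits the data. Or, following Faller et al. (2024), one can run it on several subsets of variables and check whether the outputs could stem from one causal model. The latter property is called *self-compatibility*.

For LiNGAM (Shimizu et al., 2006), the first test already looks very demanding. The residual must be independent of the cause, and by the Darmois–Skitovich theorem this cannot hold in both directions. So two exactly fitting models never disagree about the direction of a pair. One might expect longer contradictions, such as $X\to Y\to Z\to X$, to be impossible as well. The causal order would then need no compatibility check once the fit is perfect.

We show that the truth depends on the tails of the distribution.

**Our contributions.**

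- We prove that exact pairwise fit places no restriction on causal directions, whatever the covariance matrix (Section 2.1). The tool is a general result on the marginal problem (Section 2.2).
- We show that cycles force stretched-exponential tails, and we find the critical exponent for triangles with small coefficients. Under comparable power-law tails, exact fit implies compatibility (Section 3).
- We determine which families of subsets rule out cycles for every distribution (Section 4).

### 1.1 Motivational Example

Three analysts study variables $X,Y,Z$. Each receives unlimited data on one pair. They report

$$Y=aX+N_1,\qquad Z=aY+N_2,\qquad X=aZ+N_3,$$

with the same small $a>0$. Each residual is exactly Laplace distributed and exactly independent of its regressor. For each pair, the reverse linear model fails. No analyst has evidence of confounding or misspecification, and yet no DAG supports all three conclusions.

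Theorem 4 shows that a joint distribution with these properties exists. Theorem 3 shows that none exists with Student or log-normal residuals.

## 2 COMPATIBILITY OF EXACTLY FITTING MODELS

**Notation.** Let $V=\{1,\dots,n\}$, let $X=(X_i)_{i\in V}$ be a real random vector, and let $P_S$ be the distribution of $X_S$. Constants count as Gaussian. Appendix A1 states the classical results we use, and Appendix A2 contains all proofs.

**Definition 1 (exact fit).** $P_S$ *fits* a DAG $G_S$ on $S$ if $X_j=\sum_{i\in\mathrm{pa}(j)}b_{ij}X_i+N_j$ for all $j\in S$, where the $N_j$ are independent and non-Gaussian, and each node has a non-zero total effect on each of its descendants.

**Definition 2 (exact link).** We write $X_i\Rightarrow X_j$, with coefficient $b_{ij}\ne0$, if $X_i$ and $X_j-b_{ij}X_i$ are independent and non-Gaussian.

A pair of non-Gaussian variables thus fits a DAG precisely when it is independent or exactly linked. Faller et al. consider an idealized version of RCD (Maeda and Shimizu, 2020) that abstains whenever its model does not fit. Given an exact link, it returns an unconfounded arrow.

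We use their two notions of compatibility. Graphs are *graphically compatible* if they are latent projections of one DAG. They are *interventionally compatible* if one causal model reproduces the observed distribution and all the interventional distributions they identify. A directed cycle of exact links violates both notions, since each link claims a non-zero effect and hence an ancestral relation.

### 2.1 Which Outputs Can Fit Exactly?

If $X$ has covariance $\Sigma$, an exact link satisfies $\Sigma_{ij}=b_{ij}\Sigma_{ii}$. Directions and coefficients must therefore be consistent with some covariance matrix. In the non-singular case, this is the only constraint.

**Theorem 1 (every orientation occurs).** *Let $\Sigma$ be positive definite, and orient each pair $\{i,j\}$ with $\Sigma_{ij}\neq0$ arbitrarily. There is a random vector with a positive continuous density and covariance $\Sigma$ such that $X_i\Rightarrow X_j$ for every arrow $i\to j$, and all other pairs are independent. The standardized variables can be taken to be identically distributed.*

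In particular, all $2^{\binom n2}$ tournaments occur, although only the $n!$ acyclic ones are graphically compatible. The Darmois–Skitovich theorem excludes cycles of length two, but cycles of every greater length exist.

**Remark 1.** Faller et al. (2024, Lemma 1) prove compatibility when every marginal meets the algorithm's assumptions. There is no conflict, since meeting the assumptions is defined there relative to the true graph. Theorem 1 shows that this hypothesis cannot be replaced by its observable consequences for the individual marginals.

### 2.2 When Do the Marginals Have a Joint Distribution?

Suitable bivariate distributions are not hard to write down. The difficulty is to show that they belong to one joint distribution, for which agreement on overlaps is in general insufficient (Vorob'ev, 1962). Adding enough Gaussian noise removes this obstruction.

**Theorem 2 (Gaussian gluing).** *For every positive definite $\Sigma$ there is a $\delta>0$ with the following property. Let $\mathcal S$ be any family of subsets of $V$. For $S\in\mathcal S$, let $\nu_S$ be a distribution on $[-\delta,\delta]^S$, and suppose these distributions agree on overlaps. Then there is a positive continuous density on $\mathbb R^V$ whose marginal on each $S\in\mathcal S$ is $\nu_S*\mathcal N(0,\Sigma_S)$.*

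The $\nu_S$ themselves need not have a joint distribution. The proof first builds an approximate joint density. It then removes the errors by explicit signed corrections that are small relative to this density, even far out in the tails.

## 3 THE ROLE OF THE TAILS

**Definition 3 (tail exponent).** The *tail exponent* of $X$ is

$$\alpha(X)=\liminf_{t\to\infty}\frac{\log\big(-\log P(\|X\|_\infty>t)\big)}{\log t},$$

with $\alpha(X)=\infty$ for bounded $X$.

It equals $2$ for Gaussian, $1$ for Laplace, and $0$ for Student and log-normal variables.

### 3.1 How Heavy Can the Tails of a Cycle Be?

**Theorem 3 (cycles have light tails).** *If $X_1\Rightarrow X_2\Rightarrow\dots\Rightarrow X_m\Rightarrow X_1$, then $\alpha(X_1,\dots,X_m)>0$.*

The reason is that an extreme value cannot be passed all the way around a cycle. Somewhere a regressor and its independent residual must be extreme together, which is much less likely.

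For triangles we can make this exact. Call $X_1\Rightarrow X_2\Rightarrow X_3\Rightarrow X_1$ an *$a$-triangle* if all three coefficients equal $a$. Any triangle whose coefficients have a positive product takes this form after rescaling. Put

$$\alpha^*(a)=\frac{\log\varphi}{\log(1/a)},\qquad \varphi=\frac{1+\sqrt5}{2}.$$

This is the solution $\alpha$ of $a^\alpha+a^{2\alpha}=1$.

**Theorem 4 (critical exponent).**

1. *For $0<a\le1/\varphi$, every $a$-triangle has $\alpha(X)\ge\alpha^*(a)$.*
2. *There is an $a_0>0$ such that, for $0<a\le a_0$, the infimum of $\alpha(X)$ over all $a$-triangles equals $\alpha^*(a)$. For these $a$ there is also an $a$-triangle with Laplace residuals.*

To see where the golden ratio comes from, suppose a value of size $t$ has probability about $e^{-t^\alpha}$. Given $X_1\approx t$, we typically have $X_2\approx at$ and $X_3\approx0$. The model for $(X_2,X_3)$ needs two independent extremes, of sizes $at$ and $a^2t$, to explain this. It assigns the event enough probability only if $a^\alpha+a^{2\alpha}\le1$.

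### 3.2 When Does Exact Fit Imply Compatibility?

**Theorem 5 (power laws force compatibility).** *Suppose that every pair fits a DAG and that $P(|X_i|>t)=t^{-\lambda_i+o(1)}$, where $\lambda_i>0$ and $\max_i\lambda_i<2\min_i\lambda_i$. Then the bivariate graphs are the latent projections of one DAG in which every node has at most one child. Each coefficient $b_{ij}$ is the product of the coefficients along the path from $i$ to $j$.*

**Relationship to merging.** Faller et al. show that $X_1\Rightarrow X_2\Rightarrow X_3$ determines the joint distribution if a compatible linear non-Gaussian model fits all three variables. The correlations then obey $\rho_{13}=\rho_{12}\rho_{23}$. By Theorem 1, this product rule does not follow from pairwise fits, even if the third pair fits with the compatible arrow $X_1\Rightarrow X_3$. Under the tail condition of Theorem 5, the corresponding rule for coefficients does follow, with no joint model assumed.

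## 4 CHOICE OF SUBSETS

We now drop all tail assumptions and allow subsets of any size. For a family $\mathcal S$, let $\Gamma(\mathcal S)$ be the undirected graph that joins two variables if some member of $\mathcal S$ contains both.

**Theorem 6 (families that exclude cycles).** *The following are equivalent.*

1. *For every distribution such that each $P_S$, $S\in\mathcal S$, fits a DAG $G_S$, the union of the $G_S$ is acyclic.*
2. *$\Gamma(\mathcal S)$ is chordal, and each of its triangles is contained in a member of $\mathcal S$.*

Faller et al. draw subsets of size $\lceil n/2\rceil$ uniformly at random. For $n\ge5$, such a subset contains a given triple with probability at least $1/20$. By a union bound, $20\log(n^3/\epsilon)$ independent draws cover all triples, and hence ensure condition 2, with probability at least $1-\epsilon$.

## 5 RELATED WORK

We are not aware of an earlier example of a directed cycle of exact links, or of earlier results on the tails of such cycles.

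**Compatibility of causal statements.** The closest work is Faller et al. (2024). Building on Hoyer et al. (2008), they combine two LiNGAMs that disagree on the *size* of an effect, but the union of the two graphs is acyclic. Their conflicts of *direction* concern algorithms that rely on faithfulness. Jahn and Janzing (2026) characterize graphical compatibility for complete lists of bivariate statements. They also show that any acyclic list of linear statements extends to a linear model with dependent noise. Their statements do not require independent residuals, which is the constraint studied here. Dhir and Lee (2020) and Schkoda et al. (2025) use an assumed joint causal model to draw conclusions from marginal outputs.

**The marginal problem.** Vorob'ev (1962) characterized the families on which consistent marginals always have a joint distribution, and Theorem 6 is an analogue for causal orders. Kellerer (1964) gave a general criterion by duality. Gladkov et al. (2020, Theorem 2.6) prove existence when all marginal densities are uniformly close, in ratio, to those of a product measure. We share with that work the idea of using signed solutions. Their condition cannot hold for an exact link with an unbounded cause, because the conditional distribution of the effect drifts to infinity.

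**Cycles and extremes.** Theorem 1 parallels the theorem of McGarvey (1953) that every tournament arises from majority voting. Mazaheri et al. (2023) find a different Condorcet paradox in causal inference, which arises from covariate adjustment. The propagation of a single extreme value underlies the method of Gnecco et al. (2021), who assume a joint linear model. Theorem 5 uses the same principle without that assumption.

## 6 CONCLUSION

Self-compatibility can refute causal directions that no goodness-of-fit test on the individual marginals could question. For pairwise LiNGAM, every orientation is possible under light tails, whereas under comparable power-law tails exact fit already implies compatibility.

Our results concern population distributions, and we do not claim that exact cycles are common in real data. The distributions in Theorem 1 allow strong correlations but are close to Gaussian. Those in Theorem 4 are far from Gaussian but have small coefficients. We have not computed $a_0$, and we do not know whether $\alpha^*(a)$ is sharp for all $a\le1/\varphi$.

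## References

- H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, 1936.
- A. Dhir and C. M. Lee. Integrating overlapping datasets using bivariate causal discovery. *AAAI*, 2020.
- G. A. Dirac. On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg*, 1961.
- P. M. Faller, L. C. Vankadara, A. A. Mastakouri, F. Locatello, and D. Janzing. Self-compatibility: Evaluating causal discovery without ground truth. *AISTATS*, 2024.
- N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin. The multistochastic Monge–Kantorovich problem. arXiv:2008.07926, 2020.
- N. Gnecco, N. Meinshausen, J. Peters, and S. Engelke. Causal discovery in heavy-tailed models. *Ann. Statist.*, 2021.
- P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.*, 2008.
- E. Jahn and D. Janzing. Evaluating bivariate causal statements based on mutual compatibility. *ICML*, 2026.
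- A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- H. G. Kellerer. Verteilungsfunktionen mit gegebenen Marginalverteilungen. *Z. Wahrsch. Verw. Gebiete*, 1964.
- T. N. Maeda and S. Shimizu. RCD: Repetitive causal discovery of linear non-Gaussian acyclic models with latent confounders. *AISTATS*, 2020.
- B. Mazaheri, S. Jain, M. Cook, and J. Bruck. Omitted labels induce nontransitive paradoxes in causality. arXiv:2311.06840, 2023.
- D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.
- S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 2020.
- D. Schkoda, P. M. Faller, P. Blöbaum, and D. Janzing. Cross-validating causal discovery via leave-one-variable-out. *CLeaR*, 2025.
- S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.
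- N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory Probab. Appl.*, 1962.

# Appendix

## A1 RESULTS FROM THE LITERATURE

**Cramér (1936).** If a sum of finitely many independent variables is Gaussian, then so is each summand.

**Darmois–Skitovich** (Kagan et al., 1973, Chapter 3). If two linear forms in finitely many independent variables are independent, then every variable with a non-zero coefficient in both is Gaussian. Consequently, an exactly linked pair is dependent, and its direction and coefficient are unique.

**Uniqueness of mixing directions** (Kagan et al., 1973, Theorem 10.3.1). Suppose $AN$ and $A'N'$ have the same distribution, where $N$ and $N'$ each have independent non-Gaussian components. Then every non-zero column of $A$ is proportional to a non-zero column of $A'$. (Proportional columns within one matrix can first be merged, by Cramér's theorem.)

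**Dirac (1961).** Every non-empty finite chordal graph has a vertex whose neighbours are pairwise adjacent.

## A2 PROOFS FOR THE MAIN PAPER

### A2.1 For Theorem 1

We use Theorem 2, which is proved in A2.2. After rescaling, $\Sigma$ is a correlation matrix. Let $\rho_1,\dots,\rho_d$ be the correlations of the oriented pairs, so $0<|\rho_r|<1$.

We need one bounded variable that is self-similar under all the factors $\rho_r$, and use a multi-index Bernoulli convolution. Take independent uniform signs $\xi_m$, $m\in\mathbb N_0^d$, and write $\rho^m=\prod_r\rho_r^{m_r}$. With $\delta$ from Theorem 2 and $\tau=\delta\prod_r(1-|\rho_r|)$, set

$$U=\tau\sum_m\rho^m\xi_m,\qquad U_r=\tau\sum_m\rho^m\xi_{m+e_r},$$

where $e_r$ is the $r$-th unit vector. Then $|U|\le\delta$, and $U_r$ is distributed like $U$. The difference

$$U-\rho_rU_r=\tau\sum_{m:\,m_r=0}\rho^m\xi_m$$

is bounded, non-constant and independent of $U_r$.

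For the $r$-th arrow $i\to j$, let $\nu_{ij}$ be the law of $(U_r,U)$. For an uncorrelated pair, use two independent copies of $U$. These laws agree on overlaps, so Theorem 2 provides a random vector $X$. For the $r$-th arrow,

$$(X_i,X_j)\overset d=(G_i+U_r,\;G_j+U),$$

where $G\sim\mathcal N(0,\Sigma)$ is independent of the signs.

The residual $(G_j-\rho_rG_i)+(U-\rho_rU_r)$ is independent of $G_i+U_r$. Both are non-Gaussian by Cramér's theorem, so $X_i\Rightarrow X_j$. Uncorrelated pairs are independent, and all $X_i$ have the same law. The covariance is $(1+\operatorname{Var}U)\Sigma$, and a common rescaling finishes the proof. ∎

### A2.2 For Theorem 2

Let $\delta\le1$. Constants $C$ and $O(\cdot)$ depend only on $\Sigma$. Since the $\nu_S$ agree on overlaps, we may assume that $\mathcal S$ is closed under taking subsets.

Let $\gamma_S$ be the density of $\mathcal N(0,\Sigma_S)$, and let $p_S=\nu_S*\gamma_S$ be the target, with $p_\emptyset=1$. For a function $f$ on $\mathbb R^V$, write $f_S$ for its integral over the coordinates outside $S$.

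**Step 1: an approximate solution.** The function $K_S(t)=\log\int e^{t\cdot y}\,\nu_S(dy)$ is $C\delta$-Lipschitz. Expanding the exponent of $\gamma_S(x_S-y)$ gives

$$p_S(x_S)=\gamma_S(x_S)\exp\big(K_S(\Sigma_S^{-1}x_S)+O(\delta)\big).\tag{1}$$

Define

$$K(t)=\sum_{S\in\mathcal S}\sum_{A\subseteq S}(-1)^{|S\setminus A|}K_A(t_A),\qquad B(x)=\gamma_V(x)\,e^{K(\Sigma^{-1}x)}.$$

Then $K$ is $C\delta$-Lipschitz. If $t$ vanishes outside $T\in\mathcal S$, then $K(t)=K_T(t_T)$. Indeed, the inner sum cancels in pairs whenever $S\not\subseteq T$, and the remaining terms sum to $K_T$ by Möbius inversion.

Fix $S\in\mathcal S$ and put $z=x_{S^c}-\Sigma_{S^cS}\Sigma_S^{-1}x_S$. We have $\gamma_V(x)=\gamma_S(x_S)\gamma^S(z)$ for a fixed centred Gaussian density $\gamma^S$, and

$$\Sigma^{-1}x=(\Sigma_S^{-1}x_S,0)+\Sigma^{-1}(0,z).$$

Together with (1), this yields

$$B(x)=p_S(x_S)\,\gamma^S(z)\,\exp\big(O(\delta(1+|z|))\big).\tag{2}$$

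Integrating over $z$ shows that $B_S=p_S(1+O(\delta))$, uniformly in $x_S$.

**Step 2: correcting one marginal.**

**Lemma A1.** *Let $S\in\mathcal S$. Let $e$ be continuous on $\mathbb R^S$, with $|e|\le\epsilon p_S$ and $\int e\,dx_i=0$ for every $i\in S$. Then there is a continuous $E$ on $\mathbb R^V$ with $|E|\le C\epsilon B$, $E_S=e$, and $E_T=0$ for all $T\not\supseteq S$.*

*Proof.* Fix a smooth probability density $\kappa$ supported in the unit ball of $\mathbb R^{S^c}$, and put $k(x)=\kappa(z)$. If $S=V$, put $k=1$. For $A\subseteq S$, write $\partial_A=\prod_{i\in A}\partial/\partial x_i$ and

$$J_Ae(x_S)=\int_{(-\infty,0]^A}e(x_S+v)\,dv,$$

where $v$ is zero outside $A$ and $J_\emptyset e=e$. Define

$$E=\sum_{A\subseteq S}(J_Ae)\,\partial_Ak .$$

We first bound $E$. With $t=\Sigma_S^{-1}x_S$, equation (1) gives

$$p_S(x_S+v)\le C\,p_S(x_S)\exp\big(-t\cdot v-\tfrac12v^\top\Sigma_S^{-1}v+C|v|\big).$$

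Since $e$ integrates to zero in each coordinate, replacing a half-line in $J_Ae$ by the opposite one only changes the sign. Choose the half-lines on which $t_iv_i\ge0$. Then $t\cdot v\ge0$ on the domain of integration, so $|J_Ae|\le C\epsilon p_S$.

Each $\partial_Ak$ is bounded and vanishes for $|z|>1$. Hence $|E|\le C\epsilon B$ by (2). Continuity follows from dominated convergence.

Next, $\int k\,dx_{S^c}=1$ for all $x_S$, so $\int\partial_Ak\,dx_{S^c}=0$ for $A\ne\emptyset$. Therefore $E_S=e$.

Finally, fix $i\in S$. For $i\notin A$ we have $\partial_iJ_{A\cup\{i\}}e=J_Ae$, so the product rule gives

$$E=\partial_i\sum_{A\subseteq S\setminus\{i\}}(J_{A\cup\{i\}}e)\,\partial_Ak .$$

The sum tends to zero as $x_i\to\pm\infty$. Thus $\int E\,dx_i=0$, and $E_T=0$ whenever $T$ omits an element of $S$. ∎

**Step 3: correcting all marginals.** Start with $f=B$ and treat the sets in $\mathcal S$ in order of increasing size, beginning with $\emptyset$. We maintain that $f$ is continuous, that $f=B(1+O(\delta))$, and that $f_T=p_T$ for all sets $T$ already treated.

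When we reach $S$, the error $e=p_S-f_S$ is continuous, and $|e|\le C\delta p_S$ by Step 1. For $i\in S$ we have $\int e\,dx_i=p_{S\setminus\{i\}}-f_{S\setminus\{i\}}=0$. Add to $f$ the function $E$ from Lemma A1. This corrects the marginal on $S$. Earlier marginals are unchanged, because no earlier set contains $S$.

After at most $2^n$ steps, $f$ has integral one and all the required marginals. Since $f=B(1+O(\delta))$, it is positive for small $\delta$. ∎

### A2.3 For Theorem 3

Take indices modulo $m$. Write $b_i$ for the coefficient of $X_i\Rightarrow X_{i+1}$, and $N_i=X_{i+1}-b_iX_i$.

We first show that

$$\beta:=b_1\cdots b_m\ne1.\tag{3}$$

The characteristic functions satisfy $\chi_{X_{i+1}}(t)=\chi_{X_i}(b_it)\chi_{N_i}(t)$. Hence $|\chi_{X_1}(t)|\le|\chi_{X_1}(\beta t)|\,|\chi_{N_m}(t)|$. If $\beta=1$, then $|\chi_{N_m}|=1$ near zero, so $N_m$ is constant, which is excluded.

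Now consider

$$H(x)=\max_i\min\big(|x_i|,\,|x_{i+1}-b_ix_i|\big).$$

If $H(x)=0$ and $x_i\ne0$, then $x_{i+1}=b_ix_i\neq0$. Continuing around the cycle gives $x_i=\beta x_i$, contradicting (3). By continuity and homogeneity, $H(x)\ge c\|x\|_\infty$ for some $c>0$.

Put $M=\|X\|_\infty$, so that $|N_i|\le(1+|b_i|)M$. By independence, there is a $c'\in(0,1)$ with

$$P(M>t)\le\sum_iP(|X_i|>ct)\,P(|N_i|>ct)\le m\,P(M>c't)^2 .$$

Choose $t_0>0$ with $mP(M>t_0)\le1/e$. Induction gives $mP(M>t_0/c'^{\,k})\le\exp(-2^k)$ for all $k\ge 0$. Hence $\alpha(X)\ge\log2/\log(1/c')>0$. ∎

### A2.4 For Theorem 4, Part 1

Fix $0<\alpha<\alpha^*(a)$. Then $\alpha<1$, so $|\cdot|^\alpha$ is subadditive, and $a^\alpha+a^{2\alpha}>1$. Define

$$I(x)=\max_i\big(|x_i|^\alpha+|x_{i+1}-ax_i|^\alpha\big).$$

We claim that $I(x)>1$ whenever $\|x\|_\infty=1$. By symmetry, assume $x_1=1$, and suppose $I(x)\le1$.

- The term $i=1$ forces $x_2=a$.
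- The term $i=3$ is at least $1+(1-a^\alpha)|x_3|^\alpha$, which forces $x_3=0$.
- The term $i=2$ then equals $a^\alpha+a^{2\alpha}>1$, a contradiction.

By compactness, $I(x)\ge(1+4h)\|x\|_\infty^\alpha$ for all $x$, where $h=1/J$ for some integer $J\ge2$.

Put $Y=\|X\|_\infty^\alpha$, $W_i=|X_i|^\alpha$, $Z_i=|X_{i+1}-aX_i|^\alpha$ and $G(t)=P(Y\ge t)$. Then $W_i$ and $Z_i$ are independent, $W_i\le Y$, and $Z_i\le Y+W_i$. Choose $L>0$ with $P(Y\le L)\ge1/2$. The events $Z_i\ge s+L$ and $W_i\le L$ together imply $Y\ge s$, so

$$P(Z_i\ge s+L)\le2G(s).$$

Let $t\ge L/h$ and suppose $Y\ge t$. For some $i$ we have $W_i+Z_i\ge(1+4h)Y$. The bounds on $W_i$ and $Z_i$ then give $Z_i\ge4ht$ and $W_i\ge2ht$. With $j=\min(\lfloor W_i/(ht)\rfloor,J-1)\ge1$, we obtain

$$W_i\ge jht,\qquad Z_i\ge(1-jh)t+L.$$

The second inequality follows from $Z_i\ge4ht$ if $j=J-1$, and from $W_i<(j+1)ht$ otherwise.

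A union bound over $i$ and $j$ gives $G(t)\le6\sum_{j=1}^{J-1}G(jht)\,G((1-jh)t)$. So $g=6JG$ satisfies

$$g(t)\le\max_{1\le j<J}\;g(jht)\,g((1-jh)t).$$

Choose $t_0\ge L/h$ with $g(ht_0)\le1/e$. Then $g(t)\le e^{-t/t_0}$ on $[ht_0,t_0]$. For $t>t_0$, the two arguments on the right lie in $[ht_0,(1-h)t]$ and sum to $t$. By induction on $k$, the bound extends to all $t\le t_0(1-h)^{-k}$.

Thus $P(\|X\|_\infty>t)\le\exp(-t^\alpha/t_0)$ for large $t$, and $\alpha(X)\ge\alpha$. Let $\alpha\uparrow\alpha^*(a)$. ∎

### A2.5 For Theorem 4, Part 2

**Lemma A2.** *There is an absolute constant $\eta_0>0$ with the following property. Let $0<a<1$. Let $\psi$ be even, concave and increasing on $[0,\infty)$, with $2\log(1+|u|)\le\psi(u)\le4|u|$. Let $q$ be the probability density proportional to $e^{-\psi}$, and suppose that*

$$\eta:=\int q(u)\,e^{\psi(au)+\psi(a^2u)}\min(1,a|u|)\,du\le\eta_0 .$$

*Then there is an $a$-triangle whose residuals have density $q$ and whose variables have a density between $q/2$ and $2q$.*

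*Proof.* All constants are absolute, and $\eta_0$ is taken sufficiently small. The normalizing constant $\int e^{-\psi}$ lies in $[1/2,2]$. Subadditivity of $\psi$ and the inequality $e^s-1\le e^s\min(1,s)$ give

$$e^{-\psi(v)}\le\frac{q(u+v)}{q(u)}\le e^{\psi(v)},\qquad \int q(u)\big(e^{\psi(au)+\psi(a^2u)}-1\big)\,du\le8\eta.\tag{4}$$

The density $\kappa(u)=\max(0,1-|u|)$ satisfies $\kappa\le Cq$ and

$$|\kappa(u+v)-\kappa(u)|\le C\,q(u)\,e^{\psi(v)}\min(1,|v|)\,\mathbf 1\{|u|\le1+|v|\}.\tag{5}$$

Put $Q(x,y)=q(x)q(y-ax)$. Let $B$ be the density of the vector $(\xi_i+a\xi_{i-1})_{i \bmod 3}$, where the $\xi_i$ are independent with density $q$. We use three weighted norms, all written $\|\cdot\|$:

- $\sup|f|/q$ for functions of one variable,
- $\sup|f|/Q$ for functions of a pair $(x_i,x_{i+1})$,
- $\sup|f|/B$ for functions on $\mathbb R^3$.

**Step 1: the target marginal.** Let $(Tf)(y)=\int f(x)q(y-ax)\,dx$. By (4), $\|Tf-q\int f\|\le8\eta\|f\|$. So $T$ is a contraction on the complete space of probability densities of finite norm. Its fixed point $p$ satisfies $\|p-q\|\le C\eta$. Both marginals of

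$$\pi(x,y)=p(x)\,q(y-ax)$$

equal $p$, and $\|\pi-Q\|\le C\eta$. Neither $p$ nor $q$ is Gaussian, since both are bounded below by a multiple of $e^{-4|u|}$. It remains to find a density with marginal $\pi$ on every pair $(x_i,x_{i+1})$.

**Step 2: $B$ is an approximate solution.** Write $x_i=\xi_i+a\xi_{i-1}$ and $r=x_2-ax_1$. Then $B(x)=\prod_iq(\xi_i)/(1+a^3)$ and

$$x_1=\xi_1+a\xi_3,\qquad r=\xi_2-a^2\xi_3,\qquad x_3-ar=(1+a^3)\xi_3.\tag{6}$$

Hence $B_{12}(x_1,x_2)=\int q(x_1-au)\,q(r+a^2u)\,q(u)\,du$, and (4) gives $\|B_{12}-Q\|\le8\eta$. The same holds for the other pairs by cyclic symmetry. Since also $\|Tq\|\le1+8\eta$, taking marginals increases norms by at most a constant factor.

For a function $f(x_1,x_2)$, define its *lift*

$$\Lambda f(x)=f(x_1,x_2)\,\kappa(x_3-ar).$$

The marginal of $\Lambda f$ on $(x_1,x_2)$ is $f$. Where $\Lambda f\ne0$ we have $|\xi_3|\le1$, so $Q(x_1,x_2)\le CB(x)$ by (4) and (6). Thus $\|\Lambda f\|\le C\|f\|$. Lifts from the other pairs are defined cyclically.

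**Step 3: correcting univariate marginals.** Let $\int g=0$, and lift $g(x_1)\kappa(r)$. The result has norm at most $C\|g\|$. Its marginal on $x_1$ is $g$, and its marginal on $x_3$ is zero. Its marginal on $x_2$ is

$$\int g(u)\big[\kappa(x_2-au)-\kappa(x_2)\big]\,du,$$

which has integral zero and norm at most $C\eta\|g\|$, by (5).

Now let $g_1,g_2,g_3$ have integral zero and norm at most $\epsilon$. The sum of the three corresponding lifts has these marginals, up to errors of integral zero and norm at most $C\eta\epsilon\le\epsilon/2$. Repeat the construction for the errors and sum the geometric series. This gives a function of norm at most $C\epsilon$ whose univariate marginals are exactly $g_1,g_2,g_3$.

**Step 4: correcting bivariate marginals.** Suppose both univariate marginals of $f(x_1,x_2)$ vanish. The other two bivariate marginals of $\Lambda f$ are

$$(\Lambda f)_{23}=\int f(u,x_2)\big[\kappa(x_3-ax_2+a^2u)-\kappa(x_3-ax_2)\big]\,du,$$

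$$(\Lambda f)_{31}=\int f(x_1,ax_1+u)\big[\kappa(x_3-au)-\kappa(x_3)\big]\,du .$$

In the first integral, $|f(u,x_2)|\le\|f\|\,q(u)\,q(x_2)\,e^{\psi(au)}$. In the second, the bracket vanishes unless $|x_3|\le1+a|u|$, and in that case

$$|f(x_1,ax_1+u)|\le\|f\|\,q(u)\,q(x_1)\le\|f\|\,q(u)\,q(x_1-ax_3)\,e^{4+\psi(a^2u)}.$$

By (5), both marginals have norm at most $C\eta\|f\|$.

Call a triple $(f_{12},f_{23},f_{31})$ *admissible* if its members have integral zero and agree on shared univariate marginals. Take an admissible triple of norm at most $\epsilon$. First match its univariate marginals by Step 3, and subtract the bivariate marginals of the function obtained. The remainder has norm at most $C\epsilon$ and vanishing univariate marginals.

Now lift the three members of this remainder and subtract the bivariate marginals of the lifts. What is left is admissible and has norm at most $C\eta\epsilon\le\epsilon/2$. Iterating, we obtain a function $F$ with $\|F\|\le C\epsilon$ whose bivariate marginals are exactly the given triple.

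Apply this to the admissible triple $(\pi-B_{i,i+1})_i$, which has norm at most $C\eta$. Then $B+F$ is positive and has all three marginals equal to $\pi$. ∎

**Proof of Part 2.** Let $a\le1/4$. For $\psi(u)=4|u|$ we have $\eta=O(a)$. Lemma A2 therefore gives the Laplace triangle for small $a$.

To approach the critical exponent, put $\theta=\log4/\log(1/a)$, which lies in $(\alpha^*(a),1]$, and let

$$\psi_0(u)=\frac4\theta\big((1+|u|)^\theta-1\big).$$

Then $4\log(1+|u|)\le\psi_0(u)\le4|u|$. The ratio $\psi_0(u)/|u|^\theta$ is non-decreasing in $|u|$, and $a^\theta=1/4$. Hence

$$\psi_0(au)+\psi_0(a^2u)\le\tfrac5{16}\,\psi_0(u).$$

Fix $\alpha\in(\alpha^*(a),\theta)$, so that $c=1-a^\alpha-a^{2\alpha}>0$. For $R\ge2/\alpha$, set

$$\psi(u)=\min\big(\psi_0(u),\,R|u|^\alpha\big).$$

This function meets the shape conditions of Lemma A2, because $\log(1+|u|)\le|u|^\alpha/\alpha$.

The difference $\psi(u)-\psi(au)-\psi(a^2u)$ is at least $\frac{11}{16}\psi_0(u)$ where $\psi(u)=\psi_0(u)$, and at least $cR|u|^\alpha$ elsewhere. Therefore

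$$\eta\le2a\int\frac{|u|\,du}{(1+|u|)^{11/4}}+2\int e^{-cR|u|^\alpha}\,du .$$

The first term is at most $\eta_0/2$ for all $a\le a_0$, where $a_0$ does not depend on $\alpha$. The second term is at most $\eta_0/2$ for large $R$.

Lemma A2 now provides an $a$-triangle. Since $\alpha<\theta$, we have $\psi(u)=R|u|^\alpha$ for large $|u|$, so its tail exponent is $\alpha$. Letting $\alpha\downarrow\alpha^*(a)$ and using Part 1 proves the claim. ∎

### A2.6 For Theorem 5

Each pair comes with two independent linear forms: $(X_j,X_k)$ if it is independent, and $(X_j,X_k-b_{jk}X_j)$ if $X_j\Rightarrow X_k$.

Fix $i$ and $c>0$. The probability that both forms of some pair exceed $ct$ in absolute value is at most $t^{-2\min_j\lambda_j+o(1)}$. For large $t$, this is smaller than $P(|X_i|>t)$. So there is an outcome with $|X_i|>t$ for which this happens in no pair. Dividing it by $X_i$ gives a vector $x$ such that $x_i=1$ and one form of every pair has absolute value at most $c$. Such a vector exists for every $c>0$.

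Suppose $X_i\Rightarrow X_j\Rightarrow X_k$. Then $k\ne i$ by Darmois–Skitovich. For small $c$ we obtain first $x_j=b_{ij}+O(c)$ and then $x_k=b_{ij}b_{jk}+O(c)$. Both $x_i$ and $x_k$ stay away from zero, so $X_i$ and $X_k$ are not independent.

If $X_k\Rightarrow X_i$, letting $c\to0$ gives $b_{ij}b_{jk}b_{ki}=1$, contrary to (3). Hence $X_i\Rightarrow X_k$, and letting $c\to0$ gives $b_{ik}=b_{ij}b_{jk}$.

Suppose instead that $X_i\Rightarrow X_j$ and $X_i\Rightarrow X_k$ with $j\ne k$. Then $x_j$ and $x_k$ stay away from zero, so $X_j$ and $X_k$ are linked in one direction.

Thus $\Rightarrow$ is a strict partial order in which the successors of each node form a chain. In its Hasse diagram, every node has at most one child. The latent projection of this diagram onto a pair therefore has no bidirected edge, and it has the edge $i\to j$ exactly when $X_i\Rightarrow X_j$. The product formula follows by induction along paths. ∎

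### A2.7 For Theorem 6

**Condition 2 implies condition 1.** We first recall why ancestry is determined by a bivariate marginal (cf. Salehkaleybar et al., 2020). For $i,j\in S$, write $(X_i,X_j)$ as a linear mixture of the noise terms of $G_S$.

If $i$ is not an ancestor of $j$, then $N_i$ has the column $(1,0)^\top$. If $i$ is an ancestor of $j$, then every noise term that affects $X_i$ also affects $X_j$, by Definition 1. In that case no non-zero column is proportional to $(1,0)^\top$. By the uniqueness of mixing directions, all $G_S$ containing $i$ and $j$ agree on whether $i$ is an ancestor of $j$. Write $i\prec j$ if it is.

Suppose $\prec$ has a cycle, and take a shortest one. It has length at least three, and its vertices induce a chordal subgraph of $\Gamma(\mathcal S)$. By Dirac's theorem, some consecutive vertices $u\prec v\prec w$ form a triangle. This triangle lies in some $S\in\mathcal S$, and transitivity of ancestry in $G_S$ gives $u\prec w$. This yields a shorter cycle, a contradiction. Every edge of every $G_S$ belongs to $\prec$, so the union is acyclic.

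**Condition 1 implies condition 2.** If condition 2 fails, then $\Gamma(\mathcal S)$ contains a cycle $C$ that is either a chordless cycle of length at least four or a triangle contained in no member of $\mathcal S$. Each $S\in\mathcal S$ meets $C$ in at most two vertices, and two such vertices are consecutive on $C$.

Apply Theorem 1 to $C$, oriented cyclically, with unit variances, correlation $1/4$ between neighbours, and zero correlation otherwise. This matrix is positive definite by diagonal dominance. Let the variables outside $C$ be uniform, independent of each other and of $X_C$. Every $P_S$ then fits a DAG with at most one edge, and the union of these DAGs is a directed cycle on $C$. ∎
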